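# The Limits of Identifiability Criteria for Sparse Latent Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent additive noise model, causal influences can be moved into the mixing function. Learning methods settle this ambiguity by preferring sparse graphs. We ask whether the known identifiability conditions can be sharpened into an exact criterion for when the sparsest fit is correct, and prove that they cannot. For every system of polynomial differential equations, we construct a model whose spurious sparsest fits are in bijection with the smooth solutions of the system. The model has Gaussian noise, quadratic mechanisms and $2\ell+1$ environments satisfying the usual rank condition, where $\ell$ is the latent dimension. It follows that identifiability under sparsity is $\Pi^1_1$-complete, and so is undecidable even with an oracle for the halting problem. This remains true when the true model satisfies the condition of Liu et al. (2024) at every node. Among fits that recover the noise, degree two is the exact threshold: for affine mechanisms the problem is in coNP.

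## 1. Introduction

Causal representation learning uses changes across environments to recover latent causal variables from a nonlinear mixture. Liu et al. (2024) study this problem for additive noise models with general mechanisms. Their central condition asks that a node be cut from its parents in some environment. Their partial identifiability theorem presents this condition as necessary and sufficient for identifying the node, and their estimator fits the data with a sparsity penalty on each environment's graph.

Sparsity is itself a source of identifiability. Under rank conditions on derivatives of the log-densities, it identifies the latent Markov network (Zhang et al., 2024) and, for Gaussian additive noise, the latent DAG (Ng et al., 2025). Appendix B discusses further related work.

**Remaining Challenges.** These rank conditions are only sufficient, and they require rich changes throughout the model. Zhang et al. leave open what can be recovered when only some causal relations change. One would like an exact condition, in the manner of Liu et al., that says which variables a sparsest fit recovers.

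**Contributions.** We show that no checkable condition of this kind exists.

- The ambiguity left by sparsity can be the solution set of any polynomial differential system, even when the graph and the noise are identified (Theorem 3.1).
- Identifiability of the model, identifiability of one node, and minimality of the true graph are each $\Pi^1_1$-complete (Theorem 3.6).
- Once the noise is recovered, quadratic mechanisms are the simplest polynomial mechanisms for which this happens (Proposition 3.8).

To our knowledge, the closest earlier lower bound is the $\forall\mathbb R$-hardness of numerical identifiability in linear structural causal models, a problem decidable in polynomial space (Dörfler et al., 2024).

## 2. Latent Additive Noise Models and Their Sparsest Fits

**Data Generation Process.** A *model* $M$ has finitely many environments $u$ and latent variables listed in a common causal order:

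$$
n_i\sim\mathcal N\big(\mu_i^u,(\sigma_i^u)^2\big)\ \text{independently},\qquad z_i=g_i^u(z_{<i})+n_i,\qquad x=f(z). \tag{1}
$$

The variances are positive and the mechanisms $g_i^u$ are smooth, meaning $C^\infty$. The parent set $\mathrm{pa}^u(i)$ consists of the $j$ with $\partial_jg_i^u\not\equiv0$. We use the conditions of Liu et al. in the following form.

- **(i)** The map $f$ is a smooth diffeomorphism of $\mathbb R^\ell$. We assume this of every model.
- **(ii)** For some $2\ell+1$ environments, the natural parameter vectors of the noise are affinely independent in $\mathbb R^{2\ell}$.
- **(iii)** *(At node $i$.)* There is an environment $u_i$ with $\mathrm{pa}^{u_i}(i)=\varnothing$.

A *fit* is a model $\hat M$ of the form (1) that gives $x$ the same law as $M$ in every environment. We write $z=\Phi(\hat z)$ with $\Phi=f^{-1}\circ\hat f$, and treat $z$ and $\hat z$ as two coordinate systems on one space. The choice of $f$ plays no further role.

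- Two fits are *equivalent* if their latent variables differ by permutation, scaling and shift.
- A fit is *polynomial* if $\Phi$ and its mechanisms are polynomial.
- A fit *recovers the noise* if, after relabelling and rescaling, $\hat z_i-\hat g_i^u$ and $z_i-g_i^u$ differ by a constant for all $i,u$.

**Why a Selection Rule Is Needed.** Any smooth functions $\phi_i$ define a fit with the same noise, through

$$
z_i=\hat z_i+\phi_i(\hat z_{<i}),\qquad \hat g_i^u=g_i^u-\phi_i,\qquad \hat f=f\circ\Phi. \tag{2}
$$

Liu et al. use this substitution to absorb an invariant term, but it applies more widely. Take $\phi_i=g_i^{u'}$ for one node $i$ and an environment $u'$ in which it has a parent, and let the other $\phi_j$ vanish. The resulting fit satisfies (iii) wherever $M$ does, yet it mixes $z_i$ with its parents. So (iii) identifies nothing at such a node unless the fit is restricted further.

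We restrict it by the edge count

$$
e(M)=\sum_u\sum_i|\mathrm{pa}^u(i)|,
$$

which is the $L_0$ form of their penalty. We also consider $e_\cup(M)=\sum_i|\bigcup_u\mathrm{pa}^u(i)|$, the size of a single graph shared by all environments.

**Definition 2.1.** A *rival* of $M$ is a fit with $e(\hat M)\le e(M)$. It is *spurious* if it is not equivalent to $M$. The model is *identifiable* if it has no spurious rival. A node is *identifiable* if, in every rival, it is an affine function of a single coordinate $\hat z_j$.

Thus $M$ is identifiable exactly when it is the unique sparsest fit, up to equivalence.

## 3. Limits of Identifiability Results for Latent Additive Noise Models

We first describe the possible ambiguities, then determine the complexity of identifiability, and finally treat affine mechanisms.

### 3.1 Universality Result

A *polynomial differential system* $\Sigma$ is a finite list of polynomial equations in variables $\xi=(\xi_1,\dots,\xi_m)$, finitely many unknown functions $\psi_k(\xi)$, and their partial derivatives. Let $\mathrm{Sol}(\Sigma)$ be its set of smooth real solutions on $\mathbb R^m$. For $m=0$, this is an arbitrary real algebraic set.

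**Theorem 3.1.** *For every polynomial differential system $\Sigma$ there is a model $M_\Sigma$, with mechanisms of degree at most two and $2\ell+1$ environments, that satisfies (i), (ii) and the following.*

*(a) Every rival recovers the noise and has the same graph as $M_\Sigma$ in every environment.*

*(b) Up to equivalence, the spurious rivals are in bijection with $\mathrm{Sol}(\Sigma)$. There are latent variables $\xi_j$ and $w_k$ such that the rival belonging to $\psi$ has*

$$
\hat\xi=\xi,\qquad \hat w_k=w_k-\psi_k(\xi).
$$

*This rival is polynomial if $\psi$ is.*

*(c) One designated node is identifiable if and only if $\mathrm{Sol}(\Sigma)=\varnothing$. This also holds if rivals are defined using $e_\cup$.*

*If $\Sigma$ has rational coefficients, then $M_\Sigma$ has rational parameters and can be computed from $\Sigma$.*

**Proof sketch.** A chain of changing quadratic mechanisms forces every fit into the form (2). The absence of an edge then becomes an equation for the $\phi_i$. Suppose, for example, that $q_k=\hat q_k+t\psi_k(\xi)$ for latent variables $q_1,q_2,t,\xi$, and that a mechanism changes by $q_2-\xi q_1$. In the fit, this change reads

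$$
\hat q_2-\xi\hat q_1+t(\psi_2-\xi\psi_1).
$$

It needs an extra edge from $t$ unless $\psi_2=\xi\psi_1$. We express derivatives and products by relations of this kind, and replicate nodes so that a violation costs more edges than it can save. The full proof is in Appendix D.

**Example 3.2 (Finite and Infinite Ambiguities).** The equation $\prod_{j=1}^{N-1}(\psi-j)=0$ gives a model with exactly $N$ inequivalent sparsest fits. Laplace's equation gives a model whose spurious fits are indexed by the harmonic functions on $\mathbb R^m$.

**Example 3.3 (Arithmetic Ambiguities).** For a polynomial $P$ in $d$ variables, consider the following system in one variable $\xi$:

$$
\kappa_j'=0,\qquad \xi y_j'=\kappa_jy_j,\qquad y_j-1=(\xi-1)\chi_j\quad(j\le d),\qquad P(\kappa)=0. \tag{3}
$$

On $\xi>0$ it forces $y_j=\xi^{\kappa_j}$. Smoothness at zero then forces $\kappa_j\in\mathbb N$ and $y_j=\xi^{\kappa_j}$ on all of $\mathbb R$. Hence the solutions are polynomial and correspond exactly to the zeros of $P$ in $\mathbb N^d$.

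Take $P=\kappa_1-\lambda(\kappa_2+1)$ with $\lambda>0$. The construction gives a family of models with fixed graphs and coefficients affine in $\lambda$. A member of this family is identifiable **if and only if $\lambda$ is irrational**.

**Remark 3.4 (Knowing the Graph Does Not Help).** By part (a), all these ambiguities survive if the learner is given the true graph of every environment and the noise value of every observation.

### 3.2 Exact Complexity Result

Some nodes of $M_\Sigma$ violate (iii). The next result removes this feature and also puts the graph in question.

**Theorem 3.5.** *For every $\Sigma$ there is a model $M_\Sigma^+$, with mechanisms of degree at most two, that satisfies (i), (ii), and (iii) at every node.*

*(a) If $\mathrm{Sol}(\Sigma)=\varnothing$, then $M_\Sigma^+$ is identifiable.*

*(b) Every solution of $\Sigma$ gives a fit with strictly fewer edges, in which one designated node depends on two coordinates. This fit is polynomial if the solution is.*

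*For rational $\Sigma$, the model is rational and computable from $\Sigma$.*

**Proof sketch.** Add an environment with no edges, and add nodes from which every solution removes a parent. See Appendix E.

A property is *arithmetical* if it can be written with finitely many integer quantifiers in front of a decidable predicate. It is $\Pi^0_1$ if one universal quantifier suffices. It is $\Pi^1_1$ if it can be written as an arithmetical statement preceded by a universal quantifier over infinite integer sequences. A $\Pi^1_1$-complete property is not arithmetical (Rogers, 1967). Completeness refers to computable many-one reductions.

**Theorem 3.6.** *Given a model with rational parameters and mechanisms of degree at most two that satisfies (i) and (ii), each of the following properties is $\Pi^1_1$-complete:*

*(a) the model is identifiable;*

*(b) a given node is identifiable;*

*(c) no fit has fewer edges than the model.*

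*If only polynomial fits are admitted, each property is $\Pi^0_1$-complete, and hence still undecidable. All these statements remain true for inputs satisfying (iii) at every node.*

**Proof sketch.** A smooth function can take arbitrary values at the integers, and a differential system can require those values to trace an infinite path through a computable tree. For polynomial fits we use (3) and Hilbert's tenth problem. See Appendix F.

**Remark 3.7 (Which Improvements Are Excluded).** For these inputs, the derivatives of the latent log-densities are rational polynomials. A rank condition on them, at some point or at every point, is decidable by Tarski's theorem on the first-order theory of the reals. Quantifying over the order of the derivatives gives an arithmetical condition, as does adding decidable conditions on the graph. No condition built in this way can be both necessary and sufficient.

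### 3.3 Sharpness of the Degree

Every fit of the models above recovers the noise, by Lemma C.3. The lower bounds therefore also hold when only such fits are admitted. For that problem, the degree cannot be lowered.

**Proposition 3.8.** *For rational models with affine mechanisms, identifiability among fits that recover the noise is in coNP.*

**Proof sketch.** A spurious rival can be replaced by its linearization at a suitable point. See Appendix G.

## 4. Conclusion

Under sparsity, the ambiguity of a latent additive noise model can be as complicated as the solution set of any polynomial differential system. Sufficient conditions can still be weakened, but every correct, checkable one will miss some identifiable quadratic Gaussian model. An exact criterion must restrict the model class or settle for generic parameters.

# Appendix

## A. Limitations and Discussions

These are worst-case results. The constructed models are large and have special coefficients, so they do not conflict with generic identifiability theorems. Fits have Gaussian noise, and sparsity means an exact edge count rather than its $L_1$ relaxation. Fits are not required to satisfy (iii), which the estimator of Liu et al. also does not enforce. Proposition 3.8 does not cover fits that fail to recover the noise.

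## B. Related Work

**Changes in causal influences.** Liu et al. (2022, 2024) describe how invariant influences are absorbed into the mixing function. Our construction controls exactly which influences can be absorbed without adding edges. Under rich changes, the remaining ambiguity is mixing with surrounding parents (Jin and Syrgkanis, 2023; Ng et al., 2025). Theorem 3.1 shows that no graphical description covers general changes. Lemma C.3 removes one sink at a time, using the fact that the log-density is quadratic in a Gaussian sink, as in Rolland et al. (2022) and Ng et al. (2025).

**Complexity and universality.** Encoding equations through elementary sums and products follows the pattern of Mnëv (1988). The device that adds one known solution in Lemma C.2 appears in Dörfler et al. (2024). A different undecidable problem about probabilistic structure is conditional independence implication (Li, 2023).

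**Differential equations.** Undecidability for algebraic differential equations is classical. So are the use of Euler's equation and of the sine function to define integers (Richardson, 1968; Adler, 1969; Denef and Lipshitz, 1984, 1989). We claim no novelty for these devices. Our contribution is to realize every such system as the exact ambiguity of a latent causal model.

## C. Definition and Lemmas

We repeatedly use Hadamard's lemma. A smooth function vanishing on the graph $s=\lambda(\xi)$ of a smooth function equals $(s-\lambda)\chi$ for a unique smooth $\chi$. If both functions are polynomial, so is $\chi$.

**Definition C.1 (Separated System).** Put $v=(\xi_1,\dots,\xi_m,s)$. A *separated system* has finitely many *basic* unknowns $\psi_k$, each a smooth function of a prescribed subset $S_k$ of the variables $v$. It has finitely many equations of two kinds. A *linear equation* has the form

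$$
\sum_k A_k(v)\,\psi_k=0,
$$

with distinct basic unknowns and nonzero affine coefficients. A *product equation* has the form

$$
\psi_\theta(\xi,y)-(y+\psi_\beta)\,\psi_a+s\,\psi_h=0\qquad\text{for all }(v,y)\in\mathbb R^{m+2}. \tag{4}
$$

Here $a,h,\beta$ are basic and $S_\beta$ contains all of $v$. The smooth function $\psi_\theta$ is an *upper* unknown, which occurs in no other equation. We call $\beta$ the *partner* of $\theta$.

**Lemma C.2.** *From $\Sigma$ one can construct a separated system $\Sigma^\circ$, whose basic unknowns include those of $\Sigma$ and a further unknown $\psi_0$, with the following properties.*

1. *Its solutions are the zero solution and, for each $\psi\in\mathrm{Sol}(\Sigma)$, exactly one extension of $\psi$ with $\psi_0=1$. This extension is polynomial if $\psi$ is.*
2. *Every basic unknown occurs in an equation of the form $\psi_{k^*}-s\psi_k=0$.*

*Proof.* Multiply every equation of $\Sigma$ by a new unknown $\psi_0(\xi)$, and add $\psi_0^2=\psi_0$ and $\psi_0\psi_k=\psi_k$ for all $k$. By continuity, $\psi_0$ is identically $0$ or identically $1$. In the first case all unknowns vanish, and in the second we recover $\Sigma$.

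Every monomial now contains an unknown. Build each monomial by naming its successive derivatives, products and multiples by the $\xi_j$ as new unknown functions of $\xi$. After collecting terms, we have linear equations together with equations $\psi_h=\partial_j\psi_a$ and $\psi_h=\psi_a\psi_b$.

Replace $\psi_h=\partial_j\psi_a$ by

$$
\alpha-\psi_a=(s-\xi_j)\rho,\qquad \rho-\psi_h=(s-\xi_j)\chi,
$$

where $\alpha(\xi_{-j},s)$, $\rho(v)$ and $\chi(v)$ are new basic unknowns. Setting $s=\xi_j$ shows that $\alpha$ is $\psi_a$ with $s$ substituted for $\xi_j$. Thus $\rho$ is the difference quotient, which equals $\partial_j\psi_a$ on $s=\xi_j$. The second equation is then solvable exactly when $\psi_h=\partial_j\psi_a$.

Replace $\psi_h=\psi_a\psi_b$ by $\psi_\beta-s\psi_b=0$ and (4), with new unknowns $\psi_\beta$ and $\psi_\theta$. Together they say

$$
\psi_\theta(\xi,y)=y\psi_a+s(\psi_a\psi_b-\psi_h).
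$$

The left side does not involve $s$. So this holds exactly when $\psi_h=\psi_a\psi_b$ and $\psi_\theta=y\psi_a$.

Finally, for each basic unknown introduced so far, add a new unknown $\psi_{k^*}(v)$ and the equation $\psi_{k^*}-s\psi_k=0$. Every auxiliary unknown added after $\psi_0$ is uniquely determined by the earlier ones. It vanishes when they vanish and is polynomial when they are. ∎

Our models have two sets of mechanisms, $g^{\rm off}$ and $g^{\rm on}$, and the following environments, where $1\le k\le\ell$.

| Environment | Mechanisms | Noise |
|---|---|---|
| $0$ | off | standard Gaussian |
| $k$ | off | $n_k\sim\mathcal N(1,1)$, the rest standard |
| $\ell+k$ | on | $n_k\sim\mathcal N(0,2)$, the rest standard |

Each environment other than $0$ changes exactly one natural parameter, and these parameters are distinct. Hence (ii) holds.

**Lemma C.3.** *Suppose $M$ has polynomial mechanisms and includes these environments. Suppose also that*

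$$
g_i^{\rm on}-g_i^{\rm off}=z_{i-1}^2+H_i(z_{<i-1})\qquad(2\le i\le\ell). \tag{5}
$$

*Then, after rescaling its coordinates, every fit has the form (2), up to additive constants in its mechanisms. In particular, every fit recovers the noise.*

*Proof.* We use downward induction on $d$. Assume that $z_{\le d}=\Phi_d(\hat z_{\le d})$ for a diffeomorphism $\Phi_d$ of $\mathbb R^d$, which is true for $d=\ell$. Let $D$ be its Jacobian determinant. The marginal densities satisfy

$$
p_u(z_{\le d})\,|D|=\hat p_u(\hat z_{\le d}).
$$

Regard all quantities as functions of $\tau=\hat z_d$, with parameters $\hat z_{<d}$. Each $\log\hat p_u$ is quadratic in $\tau$, with leading coefficient $-1/(2(\hat\sigma_d^u)^2)$. For $k\le d$,

$$
z_k-g_k^{\rm off}(z_{<k})-\tfrac12=\log\frac{p_k}{p_0}=\log\frac{\hat p_k}{\hat p_0}.
$$

Recursively, each $z_k$ is a polynomial in $\tau$ whose coefficients are smooth in $\hat z_{<d}$. So is $D$. Also $D=\pm e^{R}$, where $R=\log\hat p_0-\log p_0$ is polynomial in $\tau$. Comparing degrees in $\partial_\tau D=D\,\partial_\tau R$ shows that $D$ is constant in $\tau$.

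Hence every $\log p_u$ is quadratic in $\tau$. Up to a constant, $-\log p_u$ is a positively weighted sum of the squares of the real polynomials $z_k-g_k^u-\mu_k^u$. Each of these therefore has degree at most one. By (5), $z_k^2+H_{k+1}(z_{<k})$ has degree at most one for every $k<d$. A polynomial whose square has degree at most one is constant. Induction on $k$ now shows that $z_1,\dots,z_{d-1}$ are constant in $\tau$.

It follows that $z_d=a\tau+\phi_d(\hat z_{<d})$. Comparing leading coefficients in environment $0$ gives $a^2=(\hat\sigma_d^0)^{-2}$. By continuity $a$ is a nonzero constant, and we rescale $\hat z_d$ to make $a=1$.

The map $\Phi_d$ sends each line in the last coordinate direction bijectively onto such a line. It therefore induces a diffeomorphism $\Phi_{d-1}$, which continues the induction. Comparing conditional means of $z_d$ given $z_{<d}$ gives $\hat g_d^u=g_d^u-\phi_d+\text{const}$. ∎

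For a smooth function $F$, let $V(F)$ be the set of nodes on which it depends in the coordinates $z$. Define $\hat V(F)$ in the same way for the coordinates $\hat z$, and write $\hat\partial_j=\partial/\partial\hat z_j$.

**Lemma C.4.** *Under (2), if $H$ is a function of $z_{<i}$, then*

$$
\hat V(z_i^2+H)=\{i\}\cup\hat V(\phi_i)\cup\hat V(H).
$$

*Proof.* The derivative in $\hat z_i$ is $2z_i$, and the derivatives in later coordinates vanish. For $j<i$, the derivative is $2(\hat z_i+\phi_i)\hat\partial_j\phi_i+\hat\partial_jH$. This is affine in $\hat z_i$, so it vanishes identically exactly when both $\hat\partial_j\phi_i$ and $\hat\partial_jH$ do. ∎

## D. The Proof of Theorem 3.1

**Construction.** Take $\Sigma^\circ$ from Lemma C.2. The first $c$ nodes form the *core*. In order, they are

$$
r_1,\ r_2,\ t,\ v_1,\dots,v_{m+1},\quad (q_k,w_k)_{k\ \rm basic},\quad (q_\theta,w_\theta)_{\theta\ \rm upper},\quad r_3 .
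$$

Within each pair, $q$ precedes $w$. With $\beta$ ranging over the partners, put

$$
Q=\sum_{j\le c}z_j^2+r_1\Big(t+\sum_jv_j\Big)+r_2\sum_\beta w_\beta .
$$

The first node has mechanism zero. For $2\le i\le c$, set

$$
g_i^{\rm off}=Q(z_1,\dots,z_{i-1},0,\dots,0),\qquad g_i^{\rm on}=g_i^{\rm off}+z_{i-1}^2 .
$$

The core is thus a complete DAG in every environment.

Next, list the following polynomials in the order given. We call them the *tests* $F_1,\dots,F_J$.

1. Each of $r_1,r_2,t,v_1,\dots,v_{m+1},r_3$.
2. $B_k=w_k^2+\sum_{v_j\in S_k}v_j$, for each basic $k$.
3. $T_k=q_k-tw_k$, for each basic $k$.
4. $w_\theta^2+B_\beta$ and $w_\theta^2+T_\beta+\sum_j\xi_j$, for each upper $\theta$ with partner $\beta$.
5. $T_\theta=q_\theta-tw_\theta$, for each upper $\theta$.
6. $E=\sum_kA_kq_k+r_1\sum_jv_j$, for each equation of $\Sigma^\circ$. For (4), the coefficients are defined by $\sum_kA_kq_k=q_\theta-w_\beta q_a+sq_h$.

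Define multiplicities backwards by

$$
N_j=1+2c^2+c\sum_{j'>j}N_{j'}. \tag{6}
$$

For $j=1,\dots,J$ in turn, append $N_j$ *test nodes*. Each such node $i$ has

$$
g_i^{\rm off}=0,\qquad g_i^{\rm on}=z_{i-1}^2+F_j .
$$

Use the environments of Appendix C. This defines $M_\Sigma$, effectively for rational $\Sigma$, and all mechanisms have degree at most two. Condition (5) holds, including at the first test node because $F_1=r_1$. By Lemma C.3, we need only consider fits of the form (2).

Such a fit *passes* the test $F$ if $\hat V(F)=V(F)$. Shifting the coordinates $\hat z$ affects neither this property nor the graph.

**Step I: What the tests enforce.** We determine what passing each test means, and verify at the same time that

$$
\text{if } F_1,\dots,F_{j-1}\text{ are passed, then }\hat V(F_j)\supseteq V(F_j). \tag{7}
$$

*Type 1.* We have $\hat V(z_i)=\{i\}\cup\hat V(\phi_i)$. So (7) holds, and the test is passed exactly when $\phi_i$ is constant. After a shift, $\hat z_i=z_i$ at these nodes.

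*Type 2.* Lemma C.4 gives $\hat V(B_k)=V(B_k)\cup\hat V(\phi_{w_k})$. So (7) holds, and the test is passed exactly when $\phi_{w_k}$ is a function of the variables in $S_k$. Call this function $\psi_k$.

*Type 3.* We have

$$
T_k=\hat q_k-t\hat w_k+(\phi_{q_k}-t\psi_k).
$$

The bracket involves neither $\hat q_k$ nor $\hat w_k$, so $\hat V(T_k)\supseteq\{q_k,w_k,t\}$. The test is passed exactly when the bracket is a function $\gamma_k(t)$.

*Type 4.* By Lemma C.4 and the earlier tests, both of these tests satisfy $\hat V(F)=V(F)\cup\hat V(\phi_{w_\theta})$. Both are passed exactly when

$$
\hat V(\phi_{w_\theta})\subseteq\{w_\beta,\xi,s\}\cap\{w_\beta,q_\beta,t,\xi\}.
$$

This says that $\phi_{w_\theta}$ is a function $\psi_\theta(\xi,\hat w_\beta)$.

*Type 5.* The argument for type 3 applies unchanged. After these tests, every basic or upper index $k$ satisfies

$$
w_k=\hat w_k+\psi_k,\qquad q_k=\hat q_k+t\psi_k+\gamma_k(t).
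$$

*Type 6.* Substitution gives

$$
E=\sum_kA_k\hat q_k+r_1\sum_jv_j+\sum_kA_k\big(t\psi_k+\gamma_k(t)\big).
$$

The derivative in each occurring $\hat q_k$ is $A_k\not\equiv0$. The derivative in $r_1$ is $\sum_jv_j$, so $E$ depends on $r_1$ and on every $v_j$. For a product equation, the derivative in $\hat q_a$ depends on $\hat w_\beta$. This proves (7). The only other coordinate that can occur is $t$, so the test is passed exactly when

$$
\sum_kA_k\big(\psi_k+\gamma_k'(t)\big)=0. \tag{8}
$$

Now suppose all tests are passed, and differentiate (8) in $t$. For an equation $\psi_{k^*}-s\psi_k=0$, this gives $\gamma_{k^*}''(t)=s\gamma_k''(t)$, so both second derivatives vanish. By Lemma C.2, this covers every basic index. The product equations then give $\gamma_\theta''=0$ for the upper indices.

Thus each $\gamma_k$ is affine. Shifting $\hat w_k$ moves its slope into $\psi_k$, and shifting $\hat q_k$ removes its constant term. After these shifts, the core satisfies

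$$
w_k=\hat w_k+\psi_k,\qquad q_k=\hat q_k+t\psi_k,\qquad z_i=\hat z_i\ \text{at the other core nodes}. \tag{9}
$$

Equations (8) now say precisely that $(\psi_k)$ solves $\Sigma^\circ$, with $y=\hat w_\beta$ in (4). Conversely, the same calculations show that (9) passes every test for every solution of $\Sigma^\circ$.

**Step II: Every rival passes every test.** Consider a test node $i$ carrying $F_j$. Up to constants, its fitted mechanisms are $-\phi_i$ and $z_{i-1}^2+F_j-\phi_i$. Their difference is $z_{i-1}^2+F_j$. By Lemma C.4, the union of their parent sets has at least $1+|\hat V(F_j)|$ elements.

There are $\ell+1$ off environments and $\ell$ on environments. The contribution of node $i$ to $e(\hat M)$ is therefore at least

$$
|\hat V(\phi_i)|+\ell\big(1+|\hat V(F_j)|\big). \tag{10}
$$

Its contribution to $e(M_\Sigma)$ is $\ell(1+|V(F_j)|)$, and the true core contributes $(2\ell+1)\binom c2\le2\ell c^2$. Every rival thus satisfies

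$$
\sum_jN_j\big(|\hat V(F_j)|-|V(F_j)|\big)\le2c^2. \tag{11}
$$

The same inequality follows from $e_\cup(\hat M)\le e_\cup(M_\Sigma)$, using the bound on the union directly.

Suppose $F_j$ is the first test that is not passed. The earlier terms of (11) vanish. By (7), the $j$th term is at least $N_j$, and each later term is at least $-cN_{j'}$. By (6), the sum exceeds $2c^2$, a contradiction.

**Step III: Classification of the rivals.** We first check that (9) removes no core edge. Let $j<i\le c$, and let $\hat g_i$ be either fitted mechanism of node $i$. The functions $\phi$ in (9) involve only $t$, $v$ and the partner coordinates $\hat w_\beta$.

- If $j$ is none of these nodes, then $\hat\partial_j^2\hat g_i\in\{2,4\}$.
- If $j$ is $t$ or a component of $v$, then $\hat\partial_j\hat\partial_{r_1}\hat g_i=1$.
- If $j$ is some $w_\beta$, then $\hat\partial_j\hat\partial_{r_2}\hat g_i=1$.

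So the fitted core is complete in every environment.

By Steps I and II, any rival has a core of the form (9). It therefore saves no core edge. By (10), each test node costs at least its true cost plus $|\hat V(\phi_i)|$. Hence $\phi_i$ is constant at every test node, and a shift makes it zero.

Conversely, take any solution of $\Sigma^\circ$, define the core by (9), and put $\phi_i=0$ at the test nodes. By Step I and Lemma C.4, every test node keeps exactly its true parents. This fit has the true graph in every environment and is a rival. Together with Lemma C.3, this proves (a).

Two fits of the form (2) are related by a triangular map whose Jacobian has unit diagonal. They are therefore equivalent only if they differ by a shift. A shift leaves $\psi_k=\hat\partial_tq_k$ unchanged as a function on the latent space. So distinct solutions give inequivalent rivals. The zero solution gives $M_\Sigma$ itself, and Lemma C.2 proves (b).

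For (c), designate the node $q_0=\hat q_0+t\psi_0$. If $\mathrm{Sol}(\Sigma)=\varnothing$, Steps I and II give $\psi_0=0$ under either edge count. Otherwise there is a rival with the true graphs and $q_0=\hat q_0+\hat t$. ∎

## E. The Proof of Theorem 3.5

Repeat the construction with one more test, $F_{J+1}=q_0-t$, recomputing the multiplicities by (6). Add an environment with standard Gaussian noise in which all mechanisms vanish. Then (iii) holds at every node, and Lemma C.3 still applies.

The new environment contributes nothing to the true edge count, so (10) and (11) remain valid. The argument of Step II shows that every rival passes $F_1,\dots,F_J$. Its core therefore has the form (9).

If $\mathrm{Sol}(\Sigma)=\varnothing$, this core is the true one, so $F_{J+1}$ is passed as well. Then (10) forces $\phi_i$ to be constant at every test node. This proves (a).

Given a solution of $\Sigma$, use (9) with $\psi_0=1$, and put $\phi_i=0$ at the test nodes. Then $q_0=\hat q_0+\hat t$ and $F_{J+1}=\hat q_0$. Each of the last $N_{J+1}$ nodes loses the parent $t$ in all $\ell$ on environments. No other edge changes in the original environments. In the new environment, the fitted mechanisms $-\phi_i$ have at most $c^2$ edges in total. Since $\ell N_{J+1}>c^2$, the fit is strictly sparser. This proves (b). ∎

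## F. The Proof of Theorem 3.6

We use two classical theorems.

- **Kleene's normal form** (Rogers, 1967, Ch. 16). For each $\Pi^1_1$ set $A\subseteq\mathbb N$, there is a uniformly computable family of trees $\mathcal T_\nu$ of finite sequences of natural numbers such that $\nu\in A$ exactly when $\mathcal T_\nu$ has no infinite path.
- **The Davis–Putnam–Robinson–Matiyasevich theorem** (Matiyasevich, 1993). Every computably enumerable relation on $\mathbb Z$ is a projection of the set of integer zeros of an integer polynomial. The same holds over $\mathbb N$.

**Step I: Lower bound.** Fix a $\Pi^1_1$ set $A$. Code finite sequences by natural numbers, with $0$ coding the empty sequence. For integers $a,b$, let $R(\nu,a,b)$ hold if either

- $a,b\ge0$ and $b$ codes a child of $a$ in $\mathcal T_\nu$, or
- $a<0$ and $b=a+1$.

Then $\nu\notin A$ exactly when some integer sequence $(a_j)_{j\in\mathbb Z}$ has $a_0=0$ and $R(\nu,a_j,a_{j+1})$ for all $j$. Choose an integer polynomial $P$ such that

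$$
R(\nu,a,b)\iff\exists\kappa\in\mathbb Z^d:\ P(\nu,a,b,\kappa)=0 .
$$

We work with two independent variables $\xi,\eta$. An unknown can be restricted to one variable by setting its other partial derivative to zero. By Hadamard's lemma, a composition $\mu=\sigma\circ\lambda$ of one-variable functions is expressed by

$$
\tilde\sigma(\eta)-\sigma(\xi)=(\eta-\xi)\chi(\xi,\eta),\qquad
\tilde\sigma(\eta)-\mu(\xi)=(\eta-\lambda(\xi))\tilde\chi(\xi,\eta),
$$

with auxiliary unknowns $\tilde\sigma,\chi,\tilde\chi$. This includes translation by $1$ and evaluation at $0$ or $1$. The following conditions on functions of $\xi$ can therefore be written as a rational polynomial differential system $\Sigma_\nu$:

$$
\omega'=0,\quad(\omega-3)(4-\omega)=\rho^2,\quad S''=-\omega^2S,\quad S(0)=S(1)=0,\quad S'(0)=1,
$$

$$
a(0)=0,\qquad S\circ a=S\chi_0,\qquad S\circ\kappa_j=S\chi_j\quad(1\le j\le d),
$$

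$$
P\big(\nu,a(\xi),a(\xi+1),\kappa(\xi)\big)=S(\xi)\,\chi_{d+1}(\xi).
$$

The first line is solvable, and it forces $\omega=\pi$ and $S(\xi)=\sin(\pi\xi)/\pi$. A smooth function is a smooth multiple of $S$ exactly when it vanishes on $\mathbb Z$. The remaining conditions thus say that $a(0)=0$, that $a$ and $\kappa$ take integer values on $\mathbb Z$, and that $\kappa(j)$ witnesses $R(\nu,a(j),a(j+1))$ for every integer $j$.

Any sequence indexed by $\mathbb Z$ has a smooth interpolant, obtained from bump functions with disjoint supports. Hence $\mathrm{Sol}(\Sigma_\nu)=\varnothing$ exactly when $\nu\in A$. By Theorem 3.5, the map $\nu\mapsto M_{\Sigma_\nu}^+$ reduces $A$ to each of (a), (b) and (c).

**Step II: Upper bound.** Code a smooth function by rational polynomials $Q_1,Q_2,\dots$ converging to it, with

$$
|\partial^\alpha(Q_{N+1}-Q_N)|\le2^{-N}\quad\text{on }[-N,N]^\ell,\quad|\alpha|\le N .
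$$

Every smooth function has such a code by Weierstrass approximation with derivatives, and every code defines a smooth function. Being a code is an arithmetical condition. From codes, one can compute values of the functions, their derivatives and their compositions to any accuracy.

A fit is specified by codes for $\Phi$, its inverse, the mechanisms and the noise parameters. The inverse identities, the density identities and the absence of given edges are identities between continuous functions. They need only be checked at rational points, so they are arithmetical in the codes. So are positivity of the variances and the statement that a component of $\Phi$ is an affine function of one coordinate.

The failure of each of (a), (b) and (c) is therefore the existence of an integer sequence with an arithmetical property. Hence all three are $\Pi^1_1$.

**Step III: Polynomial fits.** Having no zero in $\mathbb N^d$ is a $\Pi^0_1$-complete property of integer polynomials. All solutions of (3) are polynomial, so Theorem 3.5 reduces this property to each of (a), (b) and (c).

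For the upper bound, fix a bound on the degrees. As in Lemma C.3, a polynomial that equals the exponential of a polynomial is constant. A polynomial candidate is therefore a fit exactly when $\Phi$ is bijective, its Jacobian determinant is a nonzero constant, and each $\log p_u\circ\Phi-\log\hat p_u$ is constant. For sufficiency, note that proportional probability densities are equal.

These are first-order conditions on finitely many real coefficients, means and precisions. The existence of a counterexample to (a), (b) or (c) within the degree bound is thus decidable (Tarski, 1951). Quantifying over the degree bound gives membership in $\Pi^0_1$. ∎

## G. The Proof of Proposition 3.8

Write $g^u(z)=B^uz+b^u$, with $B^u$ strictly lower triangular. We claim that a spurious rival recovering the noise exists exactly when there are graphs $G^u$ and a matrix $W\ne I$ such that:

1. the graphs have an acyclic union and at most $e(M)$ edges in total;
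2. each $(I-B^u)W$ has unit diagonal, and its off-diagonal entry $(i,j)$ vanishes unless $j\to i$ is in $G^u$.

Given such a rival, relabel and rescale it so that its noise matches the true noise up to constants. Differentiation gives $I-\nabla\hat g^u=(I-B^u)\nabla\Phi$. Since the rival is spurious, $\nabla\Phi\ne I$ at some point. Take $W$ to be its value there, and take the rival's graphs as the $G^u$.

Conversely, conditions 1 and 2 give $\det W=1$. Then $\hat z=W^{-1}z$, with $\hat B^u=I-(I-B^u)W$, defines an affine rival that recovers the noise. Suppose $W$ were a scaled permutation matrix, with the nonzero entry of column $j$ in row $\pi(j)$. The unit diagonal would force $(I-B^u)_{j,\pi(j)}\ne0$, and hence $\pi(j)\le j$ for all $j$. Then $\pi$ would be the identity and $W=I$. So the rival is spurious.

For given graphs, condition 2 is a rational linear system in $W$. Gaussian elimination decides in polynomial time whether it has a solution other than $I$. The graphs are therefore an NP certificate of non-identifiability. ∎
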